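# Reward-Network Guidance in Diffusion Models: Exact Sampling Laws and Sharp Reward Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained diffusion model can be pointed at a target reward by training a network to predict rewards from noisy inputs and descending the squared gap between prediction and target. We ask which rewards this sampler produces when the score and the network are both exact. For data with $N$ orthogonal modes and a linear reward, we determine its output law as $N\to\infty$. Under fixed guidance, each mode is reweighted by a fixation probability from population genetics. Under guidance of strength $N^b$ with $b<1$, the weight is the positive part of the centered reward raised to the power $1/(1-\sqrt b)$. The reward therefore saturates: for uniformly distributed rewards, no fixed target and guidance level beats the best of five unguided samples. For arbitrary bounded data, we show that the attainable reward laws are, up to closure, exactly those induced by Skorokhod embeddings of the reward histogram. This gives sharp bounds on reward improvement. For histograms with a density bounded above and below, the worst-case improvement at strength $\lambda$ is $(2+o(1))\log\lambda/\lambda$.

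## 1 Introduction

In reward-directed generation, a user names a target value $a$ and asks for realistic samples with that reward. Yuan et al. [18] analyze a conditional diffusion model trained on pseudo-labels. They bound its shortfall from the target by errors of reward regression and score estimation, amplified by distribution shift.

Their text-to-image experiment uses a different algorithm. It keeps an unconditional model fixed, regresses the reward on noised inputs, and treats the label as Gaussian around the prediction. The user controls the target $a$ and a guidance level $\gamma$, the inverse variance of that Gaussian. One network serves all targets, which makes the method attractive, but the theorems of [18] do not cover it. This raises the following question:

*With unlimited data, which rewards does the reward-network sampler generate? How much improvement does the histogram of training rewards guarantee?*

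**Our Approach.** We follow the predicted reward along the sampling path. Without guidance it is a martingale, and hence a Brownian motion stopped at a random time. Guidance adds a drift that depends only on its current value. The geometry of the data therefore matters only through one stopping rule. We solve the case of many separated modes, and then show that every stopping rule is approximated by some data set.

**Contributions.**

1). For many orthogonal modes and any fixed guidance rule, we find the limiting output law. It imposes a reward ceiling that no tuning can pass (Theorem 2).

2). When the guidance strength $\lambda=\gamma a$ grows with $N$ and the target exceeds all rewards, the limit is a power-law reweighting. Approaching the top reward generally requires $\lambda\ge N^{1-o(1)}$, whereas exact conditioning needs only $\lambda\to\infty$ (Theorem 3).

3). For every bounded reward histogram, we characterize the attainable output laws and the best and worst improvement. Linear rewards already exhaust all possibilities (Theorems 4 and 5).

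## 2 Related Work

**Guided Diffusions.** The sampler is a regression version of classifier guidance [6]. The closest general guarantee is that of Jiao, Chen and Li [9]. They guide with the log-gradient of the expected reward and express the resulting improvement through score differences along the guided path. For rewards bounded above and away from zero, their rule is a case of (1) below, and Theorem 5 gives the exact range of its improvement over all data with a given histogram. Moitra, Risteski and Rohatgi [12] show that linear tilts can be sampled efficiently from exact scores, so the saturation we find is not a computational barrier.

**Guidance on Multimodal Data.** Chidambaram et al. [3] and Wu et al. [17] analyze class guidance on mixtures with a fixed number of components. Dandapanthula and Boffi [5] show that plug-in guidance can fail to choose between two modes when the reward gradient vanishes. Our gradient is that of the exact conditional mean. It does choose correctly between two modes, and fails only when there are many. Biroli et al. [2] relate many-mode diffusion to the random energy model, and Ventura et al. [16] use this link in a heuristic analysis of classifier-free guidance. We know of no earlier limit law for the mode selected by reward guidance.

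**Connection to Genetics and Robust Finance.** The weight in Theorem 2 is Kimura's fixation formula [11]. Bounding a functional over all martingales with a given terminal law by Skorokhod embedding is Hobson's method [8]. The embeddings of Root [14] and Rost [15] play this role for variance options; see [4]. We use the general theory of Beiglböck, Cox and Huesmann [1]. The new steps in Section 5 are the reduction of guidance to this problem and its converse.

## 3 Reward-Directed Generation via a Reward Network

**Notation:** $y_+=\max(y,0)$, and $\Rightarrow$ denotes weak convergence. $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$.

### 3.1 Problem Setup

**Assumption 1.** The data distribution $P_x$ has compact support in $\mathbb R^D$. The reward satisfies $|f^*|\le1$ on the support and $\mathbb E f^*(x)=0$.

We call $(P_x,f^*)$ an *instance*, and the law $\rho$ of $f^*(x)$ its *histogram*. For a generated distribution $\hat P$, let $\hat\rho$ be the law of the reward and $R$ its mean. Thus $R$ is the reward improvement, and $a-R$ is the suboptimality of [18].

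### 3.2 The Guided Sampler

Let $X_t$ follow the forward process $\mathrm dX_t=-\frac12X_t\,\mathrm dt+\mathrm dW_t$ with $X_0\sim P_x$, and let $p_t$ be its density. The ideal reward network is $\mu_t(x)=\mathbb E[f^*(X_0)\mid X_t=x]$. The sampler runs the backward SDE with the score replaced by
$$\nabla\log p_t+g(\mu_t)\nabla\mu_t. \tag{1}$$
The rule of [18, Section 6.2] is
$$g(m)=\gamma(a-m). \tag{2}$$
We allow any $g\in C^1[-1,1]$. The experiment in [18] shares one network across noise levels and uses DDIM steps. We study the noise-aware network and the continuous-time stochastic sampler, with infinite horizon and no early stopping.

We use the stochastic localization coordinates $s=1/(e^t-1)$ and $H_s=e^{-t/2}X_t/(1-e^{-t})$; see [13]. Put
$$\pi_s(\mathrm dx)\propto e^{\langle H_s,x\rangle-s\|x\|^2/2}P_x(\mathrm dx),\qquad M_s=\mathbb E_{\pi_s}f^*.$$
The sampler becomes
$$\mathrm dH_s=\big[\mathbb E_{\pi_s}x+g(M_s)\operatorname{Cov}_{\pi_s}(x,f^*)\big]\mathrm ds+\mathrm dW_s,\qquad H_0=0. \tag{3}$$
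Its drift is bounded and Lipschitz in $H$. The output is $\lim_{s\to\infty}H_s/s$, with law $\hat P$.

### 3.3 Reduction to One Dimension

For a continuous martingale $M$, write
$$Z^M_t=\exp\Big(\int_0^tg(M)\,\mathrm dM-\frac12\int_0^tg(M)^2\,\mathrm d\langle M\rangle\Big).$$
An *embedding* of $\rho$ consists of a Brownian motion $B$ started at $0$ and a stopping time $\tau$, in any filtration, with $B_\tau\sim\rho$ and $\mathbb E\tau<\infty$. Then $|B|\le1$ up to time $\tau$. Define
$$\rho_\tau(\mathrm dy)=\mathbb E[Z^B_\tau;\,B_\tau\in\mathrm dy],\qquad R(\tau)=\mathbb E[Z^B_\tau B_\tau].$$

**Proposition 1 (Guidance Reweights an Embedding).** Under Assumption 1, the output exists almost surely and $\hat P\ll P_x$. There is an embedding $\tau$ of $\rho$, not depending on $g$, with $\hat\rho=\rho_\tau$.

The proof is in Appendix A. In particular, the sampler has no off-support error.

## 4 Main Theory

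We first consider data with the subspace structure and linear reward of [18], but with a multimodal latent variable.

**Assumption 2.** $P_x$ is uniform on the orthonormal columns $x_1,\dots,x_N$ of a matrix $A$, and $f^*(x)=(Ay)^\top x$, where $y\in[-1,1]^N$ and $\sum_iy_i=0$. As $N\to\infty$, the empirical law of the $y_i$ converges weakly to some $\rho\ne\delta_0$.

Mode $i$ has reward $y_i$. The common length of the modes is irrelevant, since it only rescales $s$.

### 4.1 Fixed Guidance Follows a Fixation Law

Define
$$S(y)=\int_0^y\exp\Big(-2\int_0^mg\Big)\mathrm dm,\qquad w(y)=\frac{y}{S(y)},\qquad w(0)=1.$$

**Theorem 2 (Fixation Law and Reward Ceiling).** Under Assumption 2, there are $C,c>0$, depending only on a bound for $\|g\|_{C^1}$, such that
$$\sum_{i=1}^N\Big|\hat P(x_i)-\frac{w(y_i)}{\sum_jw(y_j)}\Big|\le\frac{C}{(\log N)^c}.$$
Consequently,
$$\sup_g\ \lim_{N\to\infty}R=\frac{\int y_+^2\,\mathrm d\rho}{\int y_+\,\mathrm d\rho}.$$
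The supremum is approached by (2) as $a\to\infty$, for any fixed $\gamma>0$.

For constant $g=\lambda$, the weight is $2\lambda y/(1-e^{-2\lambda y})$, which is Kimura's formula. It agrees with $e^{\lambda y}$ to first order but grows only linearly.

The intuition is that modes challenge the background one at a time. While mode $i$ is the challenger, $M\approx y_i\pi_s(x_i)$. From a small mass $\epsilon$, it takes over with probability $S(\epsilon y_i)/S(y_i)\approx\epsilon\,w(y_i)$. Guidance thus compares each mode with the average, and almost never with a better mode.

### 4.2 Strong Guidance Follows a Power Law

**Theorem 3 (Power-Law Reweighting).** Under Assumption 2, use (2) with $a=a_N\ge a_0>1$ and $\gamma=\gamma_N$. Suppose that $\lambda=\gamma a$ satisfies
$$\lambda\to\infty,\qquad \frac{\log\lambda}{\log N}\to b\in[0,1).$$
Then
$$\hat\rho\ \Rightarrow\ \frac{y_+^{\vartheta}\,\rho(\mathrm dy)}{\int y_+^{\vartheta}\,\mathrm d\rho},\qquad \vartheta=\frac1{1-\sqrt b}.$$

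Both theorems are proved in Appendix B.

**Implications and Discussions:**

1). The conditional law that (2) imitates has weight $e^{-\gamma(y-a)^2/2}$. In the setting of Theorem 3, it concentrates on the top rewards however slowly $\lambda$ grows. The guided sampler keeps every above-average reward level in play.

2). Let $\rho$ be uniform on $[-1,1]$. Theorem 3 gives $R\to(\vartheta+1)/(\vartheta+2)$, while the best of $n$ unguided samples has mean $(n-1)/(n+1)$.

| Guidance | Limiting reward | Comparison |
|---|---|---|
| any fixed $a,\gamma$ | at most $2/3$ | no better than best of 5 |
| $\lambda=N^{1/4}$ | $3/4$ | equal to best of 7 |
| $\lambda=N^{1/2}$ | $0.815\ldots$ | worse than best of 10 |

3). Targets inside the reward range are also missed. Take $\rho$ uniform and $0<a\le1/2$, and let $N\to\infty$ and then $\gamma\to\infty$. The function $w(y)/(2\gamma a)$ stays bounded and tends to $y\mathbf 1\{0<y<2a\}$ almost everywhere. The generated rewards spread over $(0,2a)$ and have mean $4a/3$.

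4). No estimation error is involved. A plateau in reward as the target rises is therefore not by itself evidence of poor data coverage.

## 5 Extension to Arbitrary Data

Proposition 1 has a converse.

**Theorem 4 (Every Embedding Is Realized by a Linear Reward).** Let $\rho$ be a centered law on $[-1,1]$ and $\tau$ an embedding of it. There is a sequence of instances, each with histogram exactly $\rho$ and reward $f^*(x)=\theta^\top x$ with $\|\theta\|=1$, along which $\hat\rho\to\rho_\tau$ in total variation for every $g$.

In the construction, a data point records a martingale path at geometrically decreasing scales, so denoising reveals the path in order. The dimension grows along the sequence.

Let $R_-$ and $R_+$ be the infimum and supremum of $R$ over all instances with histogram $\rho$.

**Theorem 5 (Sharp Reward Improvement).** Let $\rho$ be a centered law on $[-1,1]$ and let $g>0$. For (2), this means $a>1$.

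(i) There are embeddings with $R(\tau_-)=R_-$ and $R(\tau_+)=R_+$. Restricting to linear rewards changes neither value.

(ii) An embedding attains $R_-$ if and only if there is a Borel function $z:[-1,1]\to[0,\infty]$ such that, almost surely,
$$Z^B_t\le z(B_t)\ \text{ for all }t<\tau,\qquad Z^B_\tau\ge z(B_\tau). \tag{4}$$
If $g$ is constant and $\rho(\{0\})=0$, then $\tau_-$ is Rost's embedding and $\tau_+$ is Root's.

(iii) Suppose $\rho$ has a density bounded above and away from zero on $[-1,1]$. If $\lambda\to\infty$ and $g/\lambda\to1$ uniformly, then
$$R_-=(2+o(1))\frac{\log\lambda}{\lambda}.$$

Part (iii) covers (2) with $\gamma$ fixed and $a\to\infty$. Raising the target thus drives the guaranteed improvement to zero. See Appendix C for the proofs.

## 6 Conclusion

Reward-network guidance and reward conditioning can differ sharply even when both are trained perfectly. On many separated modes, guidance follows a fixation law and then a power law. On general data, its possible outputs are described by Skorokhod embeddings. We leave open the corresponding laws for deterministic samplers, for networks without a time input, and for in-range targets with $\gamma$ growing in $N$.

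## References

[1] M. Beiglböck, A. M. G. Cox, M. Huesmann. Optimal transport and Skorokhod embedding. *Invent. Math.*, 2017.

[2] G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nat. Commun.*, 2024.

[3] M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.

[4] A. M. G. Cox, J. Wang. Root's barrier: construction, optimality and applications to variance options. *Ann. Appl. Probab.*, 2013.

[5] S. Dandapanthula, N. M. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884.

[6] P. Dhariwal, A. Nichol. Diffusion models beat GANs on image synthesis. *NeurIPS*, 2021.

[7] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.

[8] D. Hobson. Robust hedging of the lookback option. *Finance Stoch.*, 1998.

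[9] Y. Jiao, Y. Chen, G. Li. Towards a unified framework for guided diffusion models. arXiv:2512.04985.

[10] N. Kazamaki. *Continuous Exponential Martingales and BMO*. Springer, 1994.

[11] M. Kimura. On the probability of fixation of mutant genes in a population. *Genetics*, 1962.

[12] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.

[13] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[14] D. H. Root. The existence of certain stopping times on Brownian motion. *Ann. Math. Statist.*, 1969.

[15] H. Rost. The stopping distributions of a Markov process. *Invent. Math.*, 1971.

[16] E. Ventura, B. Achilli, L. Ambrogioni, C. Lucibello. Emergence of distortions in high-dimensional guided diffusion models. arXiv:2602.00716.

[17] Y. Wu, M. Chen, Z. Li, M. Wang, Y. Wei. Theoretical insights for diffusion guidance: a case study for Gaussian mixture models. *ICML*, 2024.

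[18] H. Yuan, K. Huang, C. Ni, M. Chen, M. Wang. Reward-directed conditional diffusion: provable distribution estimation and reward improvement. arXiv:2307.07055.

**Index of Appendices.**

- A. Omitted Proof in Section 3
- B. Omitted Proofs in Section 4
- C. Omitted Proofs in Section 5

## A Omitted Proof in Section 3

*Proof of Proposition 1.* Let $\mathbb Q$ be the path law of (3), and $\mathbb P$ the path law for $g=0$. Under $\mathbb P$, we can write $H_s=sX+W'_s$ with $X\sim P_x$ and an independent Brownian motion $W'$, and $\pi_s$ is the posterior of $X$ [13]. So $H_s/s\to X$, and $M$ is a bounded martingale from $0$ to $f^*(X)$ with $\mathrm dM=\langle\operatorname{Cov}_{\pi_s}(x,f^*),\mathrm dW\rangle$. By Girsanov's theorem, $\mathrm d\mathbb Q/\mathrm d\mathbb P=Z^M_s$ on $[0,s]$.

We use the following fact [10, Theorems 2.3 and 3.1]. Suppose a continuous martingale $Y$ satisfies $\mathbb E[\langle Y\rangle_\infty-\langle Y\rangle_\sigma\mid\mathcal F_\sigma]\le c$ for all stopping times $\sigma$. Then its stochastic exponential is a martingale bounded in $L^{1+\epsilon}$, with $\epsilon>0$ and the bound depending only on $c$.

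This applies to $Y=\int g(M)\,\mathrm dM$ with $c=\|g\|_\infty^2$, for any continuous martingale $M$ in $[-1,1]$. Hence $\mathrm d\mathbb Q=Z_\infty^M\,\mathrm d\mathbb P$ on the whole path, which proves the first claim. The Dambis–Dubins–Schwarz theorem gives $M_s=B_{\langle M\rangle_s}$. With $\tau=\langle M\rangle_\infty$, we have $\mathbb E\tau\le1$, $B_\tau=f^*(X)$ and $Z^M_\infty=Z^B_\tau$. ∎

## B Omitted Proofs in Section 4

**Additional Notations:** Put $h_i=\langle H,x_i\rangle$ and $\pi_i=e^{h_i}/\sum_je^{h_j}$, so that $M=\sum_iy_i\pi_i$. Equation (3) reads
$$\mathrm dh_i=\pi_i\big[1+g(M)(y_i-M)\big]\mathrm ds+\mathrm dW_i. \tag{5}$$
Under $\mathbb P$, we have $\mathrm d\pi_i=\pi_i(\mathrm dW_i-\sum_j\pi_j\,\mathrm dW_j)$. We also have $h_i=s\mathbf 1\{I=i\}+W_i'$, where $I$ is the uniform index of the output. In B.1 and B.2, $\mathbb E$ refers to $\mathbb P$.

### B.1 Two Modes Rarely Compete

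**Lemma 6.** We have
$$\varepsilon_N:=\int_0^\infty\mathbb E\sum_{i\ne j}\pi_i^2\pi_j^2\,\mathrm ds=O\Big(\frac{\log\log N}{\sqrt{\log N}}\Big).$$

*Proof.* Let $G_1,\dots,G_N$ be independent standard normals and $\bar m=\mathbb E\max_{j\ge2}G_j$. The standard expansion of this mean gives $2\log N-\bar m^2=O(\log\log N)$. Set $K^2=2\log\log N$ and $\sqrt{s_\pm}=\bar m\pm K$.

*Outside $[s_-,s_+]$.* Since $\mathrm d\langle\pi_i\rangle\ge\pi_i^2\sum_{j\ne i}\pi_j^2\,\mathrm ds$, the integrand is at most $\Pi'(s)$, where $\Pi(s)=\mathbb E\sum_i\pi_i^2$. Let
$$\psi(s)=\mathbb E\max_i\pi_i=\Pr\Big(\sqrt s+G_1>\max_{j\ge2}G_j\Big),$$
the success probability of the most likely index. Then $\psi^2\le\Pi\le\psi$. The function $\max_{j\ge2}G_j-G_1$ is $\sqrt2$-Lipschitz, so Gaussian concentration bounds $\psi(s_-)$ and $1-\psi(s_+)$ by $e^{-K^2/4}$. This part of the integral is at most $\Pi(s_-)+1-\Pi(s_+)\le3e^{-K^2/4}$.

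*Inside $[s_-,s_+]$.* Put $Y=\sum_{j\ge2}e^{2h_j}/(\sum_{j\ge2}e^{h_j})^2$. Because $\pi$ is the posterior of $I$, the integrand equals $\mathbb E[\pi_1(1-\pi_1)^2Y\mid I=1]$.

Condition on $I=1$ from now on. The $h_j$ with $j\ge2$ are Brownian motions. The variable $h_1$ is independent of them and has density at most $s^{-1/2}$. Since $\int\pi_1(1-\pi_1)^2\,\mathrm dh_1=1/2$, the integrand is at most $\mathbb EY/\sqrt{s_-}$. Itô's formula gives
$$\int_0^{s}\mathbb EY=s+2\log(N-1)-2\,\mathbb E\log\sum_{j\ge2}e^{h_j(s)}\le s+2\log N-2\bar m\sqrt s.$$
At $s=s_+$, the right side is $K^2+2\log N-\bar m^2=O(\log\log N)$. ∎

### B.2 Proof of Theorem 2

Take $c\in[-2,2]^N$ with $\sum_ic_i=0$. Define
$$V=\sum_ic_i\pi_i,\qquad \Lambda=\int(V\,\mathrm dM-M\,\mathrm dV).$$

*Step 1: $\Lambda$ is small.* We have $\mathrm d\Lambda=\sum_i\pi_i(\sum_jk_{ij}\pi_j)\,\mathrm dW_i$ with $k_{ij}=y_ic_j-c_iy_j$. Here $k_{ii}=0$, $\sum_jk_{ij}=0$ and $|k_{ij}|\le4$. The vector $\pi$ is exchangeable under $\mathbb P$, so
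$$\mathbb E\,\pi_i^2\Big(\sum_jk_{ij}\pi_j\Big)^2=\sum_jk_{ij}^2\big(\mathbb E\pi_1^2\pi_2^2-\mathbb E\pi_1^2\pi_2\pi_3\big).$$
Hence $\mathbb E\langle\Lambda\rangle_\infty\le16\varepsilon_N$.

*Step 2: an approximate martingale.* Let $\mathcal L=\frac12\partial^2+g\partial$, so that $\mathcal LS=0$. The function $\omega(m)=S(m)/m=\int_0^1S'(um)\,\mathrm du$ is positive and $C^2$. From $\mathcal L(m\omega)=0$ we get $\omega'+g\omega=-m\mathcal L\omega$. Under $\mathbb Q$, the drift of $V\omega(M)$ is therefore
$$V\mathcal L\omega\,\mathrm d\langle M\rangle+(\omega'+g\omega)\,\mathrm d\langle V,M\rangle=\mathcal L\omega(M)\,\mathrm d\langle\Lambda,M\rangle.$$
Put $v_i=\hat P(x_i)\,\omega(y_i)$. Since $V\omega(M)$ is bounded and starts at $0$,
$$\Big|\sum_ic_iv_i\Big|\le\|\mathcal L\omega\|_\infty\,\mathbb E\big[Z^M_\infty\langle M\rangle_\infty^{1/2}\langle\Lambda\rangle_\infty^{1/2}\big].$$
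By Appendix A, $Z^M_\infty$ is bounded in $L^{1+\epsilon}$. By the Burkholder–Davis–Gundy inequality, $\langle M\rangle_\infty$ and $\langle\Lambda\rangle_\infty\le8\langle M\rangle_\infty+2\langle V\rangle_\infty$ have all moments bounded uniformly in $N$. Hölder's inequality and Step 1 then bound the right side by a constant times a positive power of $\varepsilon_N$.

*Step 3: the limit law.* Let $\bar v$ be the average of the $v_i$, and take $c_i$ to be $\operatorname{sign}(v_i-\bar v)$ minus its average. Then $\sum_ic_iv_i=\sum_i|v_i-\bar v|$. Since $w=1/\omega$ is bounded, this controls $\sum_i|\hat P(x_i)-\bar v\,w(y_i)|$. Normalizing the second vector costs at most a factor of $2$.

*Step 4: the ceiling.* Discarding $y\le0$ can only raise the mean, and $1/S$ decreases on $(0,1]$. Therefore
$$\lim_NR=\frac{\int yw\,\mathrm d\rho}{\int w\,\mathrm d\rho}\le\frac{\int_{y>0}(y^2/S)\,\mathrm d\rho}{\int_{y>0}(y/S)\,\mathrm d\rho}\le\frac{\int y_+^2\,\mathrm d\rho}{\int y_+\,\mathrm d\rho}.$$
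The last step is Chebyshev's association inequality for the measure $y_+\,\mathrm d\rho$.

For (2), we have $\omega(y)=\int_0^1e^{\gamma u^2y^2-2\gamma auy}\,\mathrm du$. Thus $w\le1+2\gamma ay_+$, and $w/(2\gamma a)\to y_+$ as $a\to\infty$. Dominated convergence shows that the ceiling is approached. ∎

### B.3 Tails of an Exponential Functional

Work under the hypotheses of Theorem 3. Put $\beta=\lambda/N$ and
$$L_i(s)=e^{W_i(s)-s/2},\qquad U_i(s)=\beta\int_0^sL_i,\qquad F(s,v)=N\Pr(U_1(s)>v).$$

**Lemma 7.** Fix $\kappa>0$. For large $N$ there is a unique $s(\kappa)$ with $F(s(\kappa),1)=\kappa$. For all $u,v>0$,
$$F(s(\kappa),v)\to\kappa v^{-\vartheta},\qquad \limsup_NN\Pr\Big(\sup_{s\le s(\kappa)+u}(U_1+\beta L_1)>v\Big)\le C_u\kappa v^{-\vartheta}.$$

*Proof.* Write $J_s=\int_0^sL_1$ and $L^*_s=\sup_{[0,s]}L_1$. The strong Markov property gives the second inequality in
$$\Pr(J_s>sx)\le\Pr(L_s^*>x)\le\Pr(J_{s+1}>x)/\Pr(J_1>1). \tag{6}$$
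For $r>0$, the reflection formula gives
$$\Pr(\log L_s^*>r)=\bar\Phi\Big(\frac{r+s/2}{\sqrt s}\Big)+e^{-r}\,\bar\Phi\Big(\frac{r-s/2}{\sqrt s}\Big). \tag{7}$$
So if $s\to\infty$ and $r/s\to q>0$, then
$$-\frac1s\log\Pr(\log J_s>r)\to\mathcal I(q):=\begin{cases}q,&q\le\frac12,\\[2pt] \frac12(q+\frac12)^2,&q\ge\frac12.\end{cases} \tag{8}$$

Ehrhard's inequality [7] implies that $r\mapsto\Phi^{-1}(\Pr(\Psi\le r))$ is concave for every continuous convex functional $\Psi$ of a Brownian path. For $\Psi=\log J_s$, call this function $k_s$. It is finite and hence continuous, so $J_s$ has no atoms.

By (8), $k_s(qs)/\sqrt s\to\sqrt{2\mathcal I(q)}$. The limit is $C^1$, so by concavity the one-sided derivatives converge locally uniformly. The hazard rate therefore satisfies
$$-\partial_r\log\Pr(\log J_s>r)=(1+o(1))\,k_s(r)k_s'(r)\to\mathcal I'(q), \tag{9}$$
locally uniformly in $q=r/s\in(0,\infty)$.

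Now take $r=\log(1/\beta)=(1-b+o(1))\log N$. The function $F(\cdot,1)$ is continuous and increases strictly from $0$. By (6) and (7), $F(2r+1,1)\ge c\lambda\to\infty$. So $s(\kappa)$ exists and is at most $2r+1$. By (8), $F(r/q,1)\to0$ for large fixed $q$, so $r/s(\kappa)$ is bounded.

Every limit point $q$ of $r/s(\kappa)$ satisfies $q\ge\frac12$ and, by (8), $\mathcal I(q)/q=1/(1-b)$. This equation is $(q-\frac12)^2=b(q+\frac12)^2$. Hence $\mathcal I'(q)=q+\frac12=\vartheta$, and integrating (9) gives the first limit.

For the second, let $s=s(\kappa)$ and write $J_{s+u}=J_u+L_1(u)\tilde J_s$, with $\tilde J_s$ an independent copy of $J_s$. The events $\{J_u>ve^r\}$ and $\{L_1(u)>e^{r/2}\}$ have probability at most $e^{-cr^2}=o(1/N)$. By (9), the hazard rate is at most a constant $C$ on $[r/3,2r]$. Thus
$$F(s+u,2v)\le\mathbb E\big[\max(1,L_1(u))^C\big]\,F(s,v)+o(1).$$
This bounds $U_1$. Applying it with $u+1$ and using (6) bounds $\sup\beta L_1$. ∎

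### B.4 Proof of Theorem 3

We solve (5) with driving Brownian motions $W_i$. With $c_0=1-1/a_0$, we have $c_0\lambda\le g\le2\lambda$ and $|g(m)-\lambda|\le\lambda|m|$. Put
$$\ell_i=e^{h_i-s/2},\qquad\bar\ell=\frac1N\sum_i\ell_i,\qquad\Delta_i=L_i/\ell_i>0.$$
The noise cancels in $\Delta_i$, which solves
$$\Delta_i'=-U_i'\,\frac{1+g(M)(y_i-M)}{\lambda\bar\ell},\qquad\Delta_i(0)=1. \tag{10}$$
While $\bar\ell\approx1$ and $M\approx0$, this gives $\Delta_i\approx1-y_iU_i$. We show that the output is the winner of a race among the independent processes $y_iU_i$.

Fix $\epsilon\in(0,1)$. Constants will be chosen in the order $\kappa_0,\eta,K,\delta,c_1,u,K'$, all independent of $N$.

*Step 1: the race.* For $\eta\in(0,1/2)$, let $T_i=\inf\{s:y_iU_i(s)\ge1+\eta\}$. Let $T=\min_iT_i$, attained at index $k$.

By Lemma 7, the independent points $(F(T_i,1),y_i)$ with $T_i<\infty$ converge to a Poisson process of intensity $(1+\eta)^{-\vartheta}\,\mathrm d\kappa\,y_+^\vartheta\rho(\mathrm dy)$. So $y_k$ converges in law to the limit claimed in the theorem. We can also choose $\kappa_0$, independent of $\eta$, with $\Pr(T>s(\kappa_0))\le\epsilon+o(1)$.

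If $j\ne k$, then $T=\min_{i\ne j}T_i$, and this minimum is independent of $U_j$. Hence the probability that $T\le s(\kappa_0)$ and some $j\neq k$ has $y_jU_j(T)>1-\eta$ is at most
$$\sup_{\kappa\le\kappa_0,\ 0<y\le1}\Big[F\Big(s(\kappa),\frac{1-\eta}y\Big)-F\Big(s(\kappa),\frac{1+\eta}y\Big)\Big].$$
Each term is monotone in $\kappa$ and $y$ with a continuous limit, so it converges uniformly. The supremum is therefore $O(\kappa_0\eta)+o(1)$. Choose $\eta$ small, and then $K$ large using Lemma 7. With probability at least $1-3\epsilon-o(1)$,
$$T\le s(\kappa_0),\qquad\max_{j\ne k}y_jU_j(T)\le1-\eta,\qquad\max_jU_j(T)\le K. \tag{11}$$
In particular, $y_k\ge1/K$.

*Step 2: the background.* Put $\bar s=s(\kappa_0)+u$. For $K'$ large, with probability at least $1-\epsilon-o(1)$, the following hold uniformly on $[0,\bar s]$:
$$\max_j(U_j+\beta L_j)\le K',\quad \frac1N\sum_jL_j=1+o(1),\quad \frac1N\sum_jy_jL_j=o(1),\quad\frac1N\sum_jL_jU_j=o(1). \tag{12}$$
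The first claim is Lemma 7. For the next two, stop each $L_j$ at level $K'/\beta$. These are independent martingales with mean $1$ and variance at most $K'/\beta$. Their averages have variance at most $K'/\lambda\to0$, and Doob's inequality applies.

For any $\zeta>0$, the last average is at most
$$\frac\zeta N\sum_jL_j+\frac{K'^2}{\lambda}\,\#\{j:U_j(\bar s)>\zeta\}.$$
The count is tight by Lemma 7, which proves the last claim.

Work on (11) and (12). Let $s_*$ be the first time that $\bar\ell\le1/2$ or $\min_{j\ne k}\Delta_j\le\eta/4$, capped at $\bar s$. Up to $s_*$, equation (10) gives $|1-\Delta_j|\le10U_j$, so $|\ell_j-L_j|\le40L_jU_j/\eta$ for $j\ne k$. Also $L_k/N\le K'/\lambda$. Writing $v=\ell_k/N$, we obtain on $[0,s_*]$
$$\bar\ell=1+v+o(1),\qquad y_k-M=\frac{y_k+o(1)}{1+v},\qquad\max_{j\ne k}\ell_j/N=o(1). \tag{13}$$
In particular, the condition on $\bar\ell$ is never the one that defines $s_*$.

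*Step 3: the winner emerges.* Let $s_1$ be the stopping time at which $\max_i\ell_i/N$ first equals $\delta$, and let $k_1$ be the maximizing index. Up to $T\wedge s_1\wedge s_*$, equations (10), (11) and (13) give
$$\Delta_j=1-y_jU_j+O(K\delta)\quad\text{for all }j.$$
Choose $\delta$ so that the error is at most $\eta/2$. On this interval $\Delta_j\ge\eta/2$ for $j\ne k$, so $s_*>T\wedge s_1$. If $T\le s_1$, then $\Delta_k(T)\le-\eta/2$, which is impossible. Hence $s_1<T\wedge s_*$, $k_1=k$, and $\Delta_j(s_1)\ge\eta/2$ for $j\ne k$.

*Step 4: the winner takes over.* By (5) and (13), on $[s_1,s_*]$,
$$\mathrm d\log v=\mathrm dW_k+\Big[\frac12-\frac{1+o(1)}{1+v}+g(M)\frac{v\,(y_k+o(1))}{(1+v)^2}\Big]\mathrm ds.$$
While $v\ge\delta\epsilon/2$, the bracket is at least $\frac12+c_1\lambda/v$ for large $N$. Here $c_1>0$ depends only on $c_0,K,\delta,\epsilon$.

Let $E_t=\exp(W_{k_1}(s_1+t)-W_{k_1}(s_1)+t/2)$. By the strong Markov property, $\log E$ is a Brownian motion with drift $1/2$, so $\inf_tE_t\ge\epsilon$ with probability $1-\epsilon$. On this event, integrating $(v/E)'\ge c_1\lambda/E$ shows that $v$ stays at least $\delta\epsilon$ and
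$$v(s_1+t)\ge E_t\Big(\delta+c_1\lambda\int_0^tE_r^{-1}\,\mathrm dr\Big)\quad\text{for }s_1+t\le s_*. \tag{14}$$
Since $E_t\to\infty$, we can choose $u$ so that $c_1E_u\int_0^uE_r^{-1}\mathrm dr\ge1/\epsilon$ with probability at least $1-\epsilon$.

By (10), (12) and (13), $|\Delta_j'|\le10K'/(1+v)$. By (14), the integral of this bound over $[s_1,(s_1+u)\wedge s_*]$ tends to zero in probability. So no $\Delta_j$ with $j\ne k$ falls to $\eta/4$ there, and $s_*\ge s_1+u$. Altogether, with probability $1-O(\epsilon)-o(1)$,
$$k_1=k,\qquad1-\pi_{k_1}(s_1+u)\le2\epsilon/\lambda.$$

*Step 5: the winner persists.* After the stopping time $s_1+u$, let $Y=1-\pi_{k_1}$. With gradients taken in $h$,
$$\mathrm dY=\langle\nabla Y,\mathrm dW\rangle+g(M)\langle\nabla Y,\nabla M\rangle\,\mathrm ds.$$
While $Y\le1/2$, we have $\|\nabla M\|\le\sum_i\pi_i|y_i-M|\le4Y$ and $\|\nabla Y\|\ge Y/2$. The drift is thus at most $16\lambda\|\nabla Y\|^2$, and $1-e^{-32\lambda Y}$ is a supermartingale until $Y$ reaches $1/2$. Starting from $Y\le2\epsilon/\lambda$, that happens with probability $O(\epsilon)$.

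The output is therefore $x_k$ with probability $1-O(\epsilon)-o(1)$. Since $\epsilon$ is arbitrary, Step 1 finishes the proof. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 4

Fix an integer $j$ and put $n=j^3+1$. Let $\xi_k=B_{\tau\wedge(k/j^2)}$ for $0\le k<n$, and $\xi_n=B_\tau$. This is a martingale in $[-1,1]$, and
$$\sum_k\mathbb E(\xi_k-\xi_{k-1})^4\le\frac3j+\mathbb E(B_\tau-B_{\tau\wedge j})^4\to0. \tag{15}$$
For a large $K$, define the instance
$$X=(K^{n-1}\xi_1,\,K^{n-2}\xi_2,\,\dots,\,\xi_n),\qquad f^*(x)=x_n.$$
Its histogram is $\rho$. On the same probability space, run the unguided process $H_s=sX+W'_s$ with $W'$ independent. Let $M$ be its reward martingale, so $M_\infty=B_\tau$.

*Step 1: denoising reveals the path in order.* Put $s_0=0$, $s_n=\infty$, and $s_k=K^{1-2(n-k)}$ otherwise. At time $s_k$ with $0<k<n$, the variables $\xi_1,\dots,\xi_k$ are observed with signal-to-noise ratio at least $K$, and the others with ratio at most $1/K$.

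As $K\to\infty$, the likelihood of the latter observations relative to pure noise tends to $1$ in probability, uniformly over the bounded values of $\xi$. Bayes' formula gives
$$\mathbb E[\xi_n\mid H_{s_k},\xi_1,\dots,\xi_k]\to\mathbb E[\xi_n\mid\xi_1,\dots,\xi_k]=\xi_k\quad\text{in }L^2.$$
Condition on $H_{s_k}$ and use $\|\mathbb E[\xi_k\mid H_{s_k}]-\xi_k\|_2\le K^{-1/2}$. This shows $M_{s_k}\to\xi_k$ in $L^2$. Choose $K=K(j)$ with
$$\sum_k\|M_{s_k}-\xi_k\|_2\le1/j. \tag{16}$$

*Step 2: the likelihood ratios converge.* Let $\Psi''=g^2$ with $\Psi(0)=0$, and put $\phi=g+\Psi'$. For a continuous martingale $V$ in $[-1,1]$ started at $0$, Itô's formula gives
$$\log Z^V_\infty=\int_0^\infty\phi(V)\,\mathrm dV-\Psi(V_\infty).$$
Let $V_k$ be its values along a deterministic partition of $[0,\infty]$. The Itô isometry, and Itô's formula for fourth powers, give
$$\mathbb E\Big(\int\phi(V)\,\mathrm dV-\sum_k\phi(V_{k-1})(V_k-V_{k-1})\Big)^2\le\frac{\|\phi'\|_\infty^2}6\sum_k\mathbb E(V_k-V_{k-1})^4.$$
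Apply this to $B_{\cdot\wedge\tau}$ and to $M$, each in its own filtration. By (15) and (16), both errors vanish, and the two Riemann sums differ by $O(1/j)$ in $L^2$.

So $Z^M_\infty\to Z^B_\tau$ in probability. Both have mean $1$, so the convergence holds in $L^1$ by Scheffé's lemma. Since $f^*(X)=B_\tau$, the reward laws converge in total variation. ∎

### C.2 Proof of Theorem 5

We use two results from [1, Theorems 1.1 and 1.3] on minimizing, over embeddings, the expected value of a cost defined on stopped paths.

- A continuous cost that is bounded below has a minimizer.
- If the cost is Borel with finite expectation under every embedding, each minimizer is concentrated on a Borel set $\Gamma$ of stopped paths with the following property. No proper initial segment of a path in $\Gamma$ forms a *stop-go pair* with a path in $\Gamma$.

Two paths form a stop-go pair if they end at the same level and the total expected cost strictly falls when a Brownian continuation is moved from the first to the second. This must hold for every continuation of positive, finite expected length and finite expected cost.

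Extend $g$ to a positive bounded $C^1$ function on $\mathbb R$, and write $Z=Z^B$. Then
$$Z_t=\exp\Big(\int_0^{B_t}g-\frac12\int_0^t(g'+g^2)(B_r)\,\mathrm dr\Big)$$
is a continuous function of the stopped path. Let $\zeta$ be the hitting time of $\{\pm1\}$ and $\mathrm d\mathbb Q=Z_\zeta\,\mathrm d\mathbb P$. Every embedding has $\tau\le\zeta$, and $B$ has drift $g(B)$ under $\mathbb Q$ until $\zeta$. Hence
$$R(\tau)=\mathbb E_{\mathbb Q}\int_0^\tau g(B_t)\,\mathrm dt=\mathbb E\int_0^\tau Z_t\,g(B_t)\,\mathrm dt. \tag{17}$$

**Proof of (i).** By Proposition 1 and Theorem 4, $R_\pm$ are the extremes of $R(\tau)$ over embeddings, with or without the restriction to linear rewards. They are attained because the nonnegative continuous costs $Z_\tau(1\pm B_\tau)_+$ have expectations $1\pm R(\tau)$.

**Proof of (ii).** Use the running cost in (17). A continuation adds the current value of $Z$ times a positive number that depends only on the continuation and the level. So two paths at the same level form a stop-go pair if the first has the larger $Z$.

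Given a minimizer, take $\Gamma$ to be $\sigma$-compact by inner regularity. Let $z(m)$ be the infimum of $Z$ over paths in $\Gamma$ ending at $m$. This function is Borel and satisfies (4).

Conversely, suppose $\tau^*$ satisfies (4). Define
$$V(m,v)=\mathbb E_{\mathbb Q}\Big[\int_0^\sigma g(B_t)\,\mathrm dt\ \Big|\ B_0=m,\ Z_0=v\Big],\qquad\sigma=\inf\{t\ge0:Z_t>z(B_t)\}\wedge\zeta.$$
Then $0\le V\le2$, and $V(m,v)=0$ for $v>z(m)$.

Fix an embedding $\tau$ and $c\in(0,1)$. The first time at or after $\tau$ that $cZ>z(B)$ is no earlier than the first such time overall, and the two agree when $\tau=\tau^*$. The strong Markov property gives
$$R(\tau)+\mathbb E_{\mathbb Q}V(B_\tau,cZ_\tau)\ge V(0,c).$$
Integrating over $c$ and changing measure,
$$R(\tau)\ge\int_0^1V(0,c)\,\mathrm dc-\mathbb E\int_0^{Z_\tau}V(B_\tau,v)\,\mathrm dv\ge\int_0^1V(0,c)\,\mathrm dc-\int\!\!\int_0^\infty V(m,v)\,\mathrm dv\,\rho(\mathrm dm).$$
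The last expression does not depend on $\tau$, and both inequalities are equalities for $\tau^*$. So $\tau^*$ is a minimizer.

For constant $g$, the value of $Z$ at a given level decreases with time. The property of $\Gamma$ then reads:

(∗) At any level, a stopped path is no longer than a path that continues.

For the maximizer, the same argument with the negated cost reverses this inequality. These are the conditions that identify the embeddings of Rost and Root, respectively [1, Section 2].

**Proof of (iii).** *Lower bound.* Take any embedding and write $R=R(\tau)$. By (17) and data processing,
$$\mathrm{KL}(\rho_\tau\|\rho)\le\frac12\,\mathbb E_{\mathbb Q}\int_0^\tau g(B_t)^2\,\mathrm dt\le(1+o(1))\frac{\lambda R}2.$$
Once $g\ge\lambda/2$, the process $e^{-\lambda B}$ is a $\mathbb Q$-supermartingale up to $\tau$. So $\mathbb Q(B_\tau\le-x)\le e^{-\lambda x}$, and $\mathbb E_{\mathbb Q}|B_\tau|\le R+2/\lambda$.

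A law with mean absolute value $m$ has differential entropy at most $\log(2em)$. Since $\rho$ has a bounded density,
$$\mathrm{KL}(\rho_\tau\|\rho)\ge\log\lambda-\log(\lambda R+2)-C.$$
Together, these bounds give $\lambda R\ge(2-o(1))\log\lambda$, uniformly over embeddings.

*Upper bound.* Take the minimizer $\tau$ for $g\equiv1$, which satisfies (∗), and evaluate it under the given $g$. Suppose a path in $\Gamma$ ends at time $t$ and level $m\in(\sqrt t,1]$. It crosses every level in $(0,m)$ before time $t$. By (∗), every path in $\Gamma$ that stops at such a level does so before $t$.

Let $c>0$ be a lower bound for the density of $\rho$, and put $x=m-\sqrt t$. Then
$$c\sqrt t\le\rho((x,m))\le\Pr\Big(\max_{r\le t}B_r>x\Big)\le e^{-x^2/(2t)}.$$
Therefore, almost surely,
$$B_\tau\le\sqrt\tau+\sqrt{\tau\log\big(1+1/(c^2\tau)\big)}.$$
The right side is concave in $\tau$, and $\mathbb E_{\mathbb Q}\tau=(1+o(1))R/\lambda$ by (17). The lower bound gives $R\ge1/\lambda$ for large $\lambda$. Jensen's inequality now yields
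$$\sqrt{\lambda R}\le(1+o(1))\Big(1+\sqrt{\log(1+2\lambda^2/c^2)}\Big).$$
Thus $\lambda R\le(2+o(1))\log\lambda$. ∎
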